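# Two-Sided Finite-Sample Analysis of Prediction-Powered Linear Regression with an Arbitrary Full-Rank Design

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper determines the finite-sample size of the error of the prediction-powered inference (PPI) estimator in linear regression. There are $n$ labeled and $N$ unlabeled points in $\mathbb R^d$. Write $t=\log(2/\delta)$. Theorem 1 of [1] gives, with probability $1-\delta$,

$$\|\hat\theta-\theta^*\|_2\le \frac{C}{\kappa_0}\left(\sigma_X\sigma_\varepsilon\sqrt{\frac{d+t}{n}}+\lambda\sigma_Z\sqrt{\Big(\frac1n+\frac1N\Big)(d+t)}\right).\tag{1}$$

Here $\lambda$ is the tuning parameter and $\kappa_0$ is a lower bound on the covariance eigenvalues. The numbers $\sigma_X,\sigma_\varepsilon,\sigma_Z$ are sub-Gaussian parameters of the covariates, the noise and the prediction score. The bound is one-sided, and for fixed $\lambda$ its proof needs $n\gtrsim d+t$.

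We keep the same estimator and ask of the design only that the $n+N$ covariates together span $\mathbb R^d$. There is no moment or leverage condition, and $n<d$ is allowed.

- **An explicit formula for the error (Theorem 1).** Suppose that $N\ge n$, the noise is sub-Gaussian and the prediction residual is bounded. For an explicit $\lambda$, the Euclidean error equals a leverage-damped sandwich expression, with leading constant one, up to a two-sided remainder. The remainder has $(dt)^{1/4}+\sqrt t$ where (1) has $\sqrt{d+t}$. The result also covers the prediction norm and single contrasts.
- **The rate in (1) for every $\lambda\in(0,1)$ and all $n,N$ (Theorem 2).** The constant now depends on $\lambda$. Unbounded residuals contribute an explicit extra term.

Both results are stated in terms of the observed pooled covariance matrix.

The intuition is that the PPI Hessian mixes the pooled and the labeled covariance matrices. The pooled part supplies curvature in directions that the labels miss. The labeled part damps every labeled point of high leverage. Together they do the work of a tail assumption on the design.

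## 2 Related Work

PPI was introduced in [2], and the tuned loss and its asymptotic covariance come from [3]. Mani et al. [4] study PPI mean estimation non-asymptotically. For linear regression, [5] proves asymptotic optimality of a weighted procedure, and [6] gives random-design rates in fixed dimension under fourth moments.

For ordinary least squares, Oliveira [7] and Mourtada [8] obtain sharp upper bounds under fourth-moment conditions with $n\gtrsim d$. Saumard [9] proves matching upper and lower bounds on the excess risk for bounded data and models with a localized basis. Yuval and Rosset [10] study the bias and variance of estimators that mix labeled and unlabeled losses.

For arbitrary designs, the closest results assume a known covariance. Tsybakov's projection estimator then has expected risk of order $d/n$. Mourtada, Vaškevičius and Zhivotovskiy [11, Sections 2 and 5.1] reach order $(d+t)/n$ with high probability by inserting a robust mean estimator. They allow heavier-tailed responses than we do. Theorem 1 differs in being two-sided, in identifying the leading term for each design, and in applying to the unmodified PPI estimator with finite $N$.

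Our proof builds on the Gaussian mixture method for self-normalized sums [12, 13]. We normalize each factor of the mixture separately, and also use an imaginary parameter to obtain the lower tail. The Fourier formula for sampling without replacement goes back to Erdős and Rényi [14]. Recovering the norm of an optimizer from perturbed optimal values is a standard convexity argument.

## 3 Preliminaries

We observe $(X_i,Y_i)_{i\le n}$ and $(\tilde X_j)_{j\le N}$, where $Y_i=X_i^\top\theta^*+\varepsilon_i$. The predictor $f$ is fixed, and its residual is $r(x)=f(x)-x^\top\theta^*$. The two design matrices are $X$ and $\tilde X$.

**PPI estimator.** For $\lambda\in(0,1)$, $\hat\theta$ minimizes

$$\frac1{2n}\|Y-X\theta\|_2^2+\lambda\Big(\frac1{2N}\|f(\tilde X)-\tilde X\theta\|_2^2-\frac1{2n}\|f(X)-X\theta\|_2^2\Big).$$

Put $\hat\Sigma_n=X^\top X/n$ and $\hat\mu_n=X^\top r(X)/n$, and define $\hat\Sigma_N,\hat\mu_N$ in the same way from $\tilde X$. The error $\Delta=\hat\theta-\theta^*$ solves

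$$\big((1-\lambda)\hat\Sigma_n+\lambda\hat\Sigma_N\big)\Delta=\tfrac1nX^\top\varepsilon+\lambda(\hat\mu_N-\hat\mu_n).\tag{2}$$

**The pool.** Let $M=n+N$, $p=n/M$ and $q=N/M$. List all $M$ covariates in a uniformly random order as $W_1,\dots,W_M$, and set

$$\hat\Sigma=\frac1M\sum_jW_jW_j^\top,\qquad \hat\kappa=\lambda_{\min}(\hat\Sigma),\qquad \ell_j=\frac1nW_j^\top\hat\Sigma^{-1}W_j .$$

If the covariates are exchangeable, the set $L$ of labeled positions is a uniform $n$-subset of $\{1,\dots,M\}$, independent of the pool. Probabilities in both theorems are conditional on the pool. Sums without a stated range run over $j\le M$.

**Notation and tools.** We write $\|v\|_A^2=v^\top Av$ and $\|\xi\|_{\psi_2}=\inf\{c>0:\mathbb Ee^{\xi^2/c^2}\le2\}$. Constants in $C$, $O(\cdot)$ and $\lesssim$ are universal, except in Theorem 1 and its proof, where they may depend on the constant $K$ of A3.

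Maclaurin's inequality gives, for numbers $y_j\ge0$,

$$\mathbb E\prod_{j\in L}y_j\le\Big(\frac1M\sum_jy_j\Big)^n\le\exp\Big(p\sum_j(y_j-1)\Big).\tag{3}$$

The Maurey–Pisier inequality [15] gives, for $a\sim N(0,\alpha I)$ and an integrable $C^1$ function $\Psi$,

$$\mathbb Ee^{\Psi(a)-\mathbb E\Psi(a)}\le\mathbb E\exp\big(\pi^2\alpha\|\nabla\Psi(a)\|_2^2/8\big).\tag{4}$$

## 4 Two-Sided Finite Sample Bound for PPI Linear Regression

**Theorem 1 (Finite-sample error formula for PPI linear regression).** *Suppose that $N\ge n\ge1$ and that the following hold.*

- **A1. Sampling:** The $M$ covariates are exchangeable, for example i.i.d. Given the covariates, the $\varepsilon_i$ are independent and centered, and the law of $\varepsilon_i$ depends only on $X_i$.
- **A2. Design:** $\hat\Sigma$ is invertible.
- **A3. Noise:** Given $X_i=x$, the noise has variance $\sigma^2(x)\le\sigma^2$ and $\psi_2$-norm at most $K\sigma(x)$, where $K\ge1$.
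- **A4. Prediction residual:** $|r(W_j)|\le R$ for all $j$.

*Let $\lambda=q/(1+\alpha)$ with $0<\alpha\le1$. For a matrix $B$ with $d$ columns, possibly depending on the pool, define*

$$\mathcal E_B^2=\frac1{nM}\sum_{j=1}^M\big(\sigma^2(W_j)+q\,r(W_j)^2\big)\frac{\|B\hat\Sigma^{-1}W_j\|_2^2}{(1+\alpha\ell_j)^2}.$$

*Then for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\Big|\,\|B(\hat\theta-\theta^*)\|_2-\mathcal E_B\Big|\le C(\sigma+R)\,\|B\hat\Sigma^{-1/2}\|_{\rm op}\sqrt{\frac{\alpha d+t/\alpha}{n}},\tag{5}$$

*where $C$ depends only on $K$. In particular, for $B=I$ and $\alpha=\min\{1,\sqrt{t/d}\}$,*

$$\|\hat\theta-\theta^*\|_2\le\sqrt{\frac{(\sigma^2+qR^2)\operatorname{tr}\hat\Sigma^{-1}}{n}}+C(\sigma+R)\frac{(dt)^{1/4}+\sqrt t}{\sqrt{n\hat\kappa}}.\tag{6}$$

The proof rests on the following lemma, proved in Section 5. It says that a self-normalized quadratic form is close to a sum of one-point contributions.

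**Lemma 1.** *Let $L$ be a uniform $n$-subset of $\{1,\dots,M\}$, with $p=n/M\le1/2$. Let $x_j\in\mathbb R^d$ be fixed vectors with $p\sum_jx_jx_j^\top\preceq2I$. Let the $u_j$ be independent of each other and of $L$, with means $\bar u_j$ and $\mathbb Ee^{4u_j^2}\le2$. Define*

$$V=\sum_{j\in L}x_jx_j^\top,\qquad \mu=p\sum_j\bar u_jx_j,\qquad S=\sum_{j\in L}u_jx_j-\mu,$$

$$Q=S^\top(I+\alpha V)^{-1}S,\qquad T=\sum_{j\in L}\frac{u_j^2\|x_j\|_2^2}{1+\alpha\|x_j\|_2^2}-p^2\sum_j\bar u_j^2\|x_j\|_2^2.$$

*There are universal constants $\alpha_0\in(0,1)$ and $C$ such that each of the following holds with probability at least $1-\delta$.*

1. *If $0<\alpha\le\alpha_0$, then $|Q-T|\le C(\alpha d+t/\alpha)$.*
2. *If $\alpha\ge\alpha_0$, then $Q\le C(d+t)$.*

*Proof of Theorem 1.* We may assume that $B\ne0$ and $\sigma+R>0$.

**Step 1: Algebraic reduction.** Attach to every pool point an independent noise variable $\varepsilon_j$ with its conditional law. Only those with $j\in L$ are used, so the law of the data is unchanged. Set

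$$x_j=\hat\Sigma^{-1/2}W_j/\sqrt n,\qquad u_j=(1+\alpha)\varepsilon_j-r(W_j),\qquad s_j=\alpha\|x_j\|_2^2=\alpha\ell_j .$$

Then $p\sum_jx_jx_j^\top=I$. Hence $p\sum_j\|x_j\|_2^2=d$ and $ps_j\le\alpha$. After dividing $Y$, $f$ and $\theta^*$ by a universal multiple of $K(\sigma+R)$, we have $\mathbb Ee^{4u_j^2}\le2$.

Since $\hat\Sigma=p\hat\Sigma_n+q\hat\Sigma_N$, multiplying (2) by $1+\alpha$ gives

$$(\hat\Sigma+\alpha\hat\Sigma_n)\Delta=\frac{1+\alpha}{n}X^\top\varepsilon-\hat\mu_n+(p\hat\mu_n+q\hat\mu_N).$$

In the notation of Lemma 1, this reads

$$D:=\sqrt n\,\hat\Sigma^{1/2}\Delta=(I+\alpha V)^{-1}S.\tag{7}$$

Rescale $B$ so that $G=\hat\Sigma^{-1/2}B^\top B\hat\Sigma^{-1/2}$ has operator norm one. Put

$$g_j=x_j^\top Gx_j,\qquad c_j=\frac{g_j}{(1+s_j)^2},\qquad\rho^2=\alpha d+\frac t\alpha,$$

$$F=n\mathcal E_B^2=p\sum_j\big(\sigma^2(W_j)+qr(W_j)^2\big)c_j.$$

We must show that $|\sqrt{D^\top GD}-\sqrt F|\lesssim\rho$.

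If $\alpha\ge\alpha_0$, part 2 of the lemma gives $D^\top GD\le Q\lesssim d+t\lesssim\rho^2$. Also $F\lesssim d$, so the claim follows. Assume from now on that $\alpha<\alpha_0$.

**Step 2: Perturbing the quadratic form.** For $|\eta|\le1/2$, let $Q(\eta)$ and $T(\eta)$ be the quantities of Lemma 1 for the vectors $(I-\eta G)^{-1/2}x_j$. These vectors satisfy its hypothesis, and

$$Q(\eta)=\max_{v}\big\{2v^\top S-v^\top(I-\eta G+\alpha V)v\big\}\ge Q(0)+\eta D^\top GD,$$

by taking $v=D$. Fix $\eta\in(0,1/2]$, depending only on the pool and the parameters. Then

$$\frac{Q(0)-Q(-\eta)}\eta\le D^\top GD\le\frac{Q(\eta)-Q(0)}\eta.\tag{8}$$

Apply part 1 of the lemma at $-\eta$, $0$ and $\eta$, each with failure probability $\delta/4$. We may then replace $Q$ by $T$ in (8) at a cost of $O(\rho^2/\eta)$.

**Step 3: Expanding the one-point terms.** Let $k_j=x_j^\top(I\mp\eta G)^{-1}x_j$. Uniformly in $j$,

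$$k_j-\|x_j\|_2^2=\pm\eta g_j(1+O(\eta)),\qquad (1+\alpha k_j)^{-1}=(1+s_j)^{-1}(1+O(\eta)).$$

Consequently,

$$\frac{k_j}{1+\alpha k_j}-\frac{\|x_j\|_2^2}{1+s_j}=\frac{k_j-\|x_j\|_2^2}{(1+\alpha k_j)(1+s_j)}=\pm\eta c_j(1+O(\eta)).$$

Write $\hat F=\sum_{j\in L}u_j^2c_j$ and $F_2=p^2\sum_j\bar u_j^2g_j$. Step 2 now yields

$$|D^\top GD-(\hat F-F_2)|\lesssim\eta(\hat F+F_2)+\rho^2/\eta.\tag{9}$$

**Step 4: Controlling $\hat F$.** Let $F_1=\mathbb E\hat F=p\sum_jc_j\mathbb Eu_j^2$. By A3, $\|u_j\|_{\psi_2}^2\lesssim\mathbb Eu_j^2\le1$. Cauchy–Schwarz therefore gives $\mathbb E[u_j^4e^{u_j^2}]\lesssim\mathbb Eu_j^2$.

Since $c_j\le1/\alpha$, inequality (3) and the bound $e^y\le1+y+y^2e^{|y|}$ imply

$$\mathbb E\exp\big(\pm\eta\alpha(\hat F-F_1)\big)\le\exp(C\eta^2\alpha F_1).$$

Thus, with probability at least $1-\delta/4$,

$$|\hat F-F_1|\lesssim\eta F_1+t/(\eta\alpha).\tag{10}$$

**Step 5: Combining the bounds.** We have $\mathbb Eu_j^2=(1+\alpha)^2\sigma^2(W_j)+r(W_j)^2$ and $\bar u_j=-r(W_j)$. Moreover,

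$$p\sum_jc_j\le d,\qquad 0\le p^2\sum_j(g_j-c_j)\le2p^2\sum_js_j\|x_j\|_2^2\le2\alpha d.$$

It follows that $F_1-F_2=F+O(\alpha d)$. Because $q\ge1/2$, also $F_1+F_2\lesssim F+\alpha d$. By (9) and (10), with probability at least $1-\delta$,

$$|D^\top GD-F|\lesssim\eta F+\rho^2/\eta.$$

Choose $\eta=\min\{1/2,\rho/\sqrt F\}$. The right side is then $O(\rho\sqrt F+\rho^2)$, which gives $|\sqrt{D^\top GD}-\sqrt F|\lesssim\rho$. This proves (5).

For (6), drop the denominators in $\mathcal E_I$ and use $M^{-1}\sum_j\|\hat\Sigma^{-1}W_j\|_2^2=\operatorname{tr}\hat\Sigma^{-1}$. $\square$

**Remark (No linear model).** Fix arbitrary triples $(W_j,Y_j,f_j)$ satisfying A2, and reveal the labels of a uniform $n$-subset, with $n\le M/2$. Let $\theta^\circ$ be the least squares coefficient computed from all $M$ labels, and put

$$u_j=Y_j-f_j+\alpha(Y_j-W_j^\top\theta^\circ).$$

The normal equations for $\theta^\circ$ give (7) with $\Delta=\hat\theta-\theta^\circ$. The same proof then yields (5) for this target, with a universal $C$. The weight $\sigma^2(W_j)+qr(W_j)^2$ becomes $qu_j^2$, and $\sigma+R$ becomes $\max_j|u_j|$.

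## 5 Proof of Lemma 1

Put $s_j=\alpha\|x_j\|_2^2$, $h_j=s_j/(1+s_j)$ and $\nu=p^2\sum_j\bar u_j^2s_j$. Then $\alpha T=\sum_{j\in L}u_j^2h_j-\nu$. In Steps 1–4 we assume $\alpha\le1$.

Let $a\sim N(0,\alpha I)$ be independent of everything else, and let $b_j=a^\top x_j\sim N(0,s_j)$. The hypothesis on the $x_j$ gives, for all real $y_j$,

$$ps_j\le2\alpha,\qquad p\sum_js_j\le2\alpha d,\qquad p\sum_jb_j^2\le2\|a\|_2^2,\qquad\Big\|p\sum_jy_jx_j\Big\|_2^2\le2p\sum_jy_j^2.\tag{11}$$

**Step 1: A normalized Gaussian mixture.** Let $z\in\{1,\mathrm i\}$, so that $z^2=\pm1$. Define

$$\Lambda_j(b)=\sqrt{1+s_j}\,\exp\big(zu_jb-b^2/2-z^2u_j^2h_j/2\big).$$

Gaussian integration gives $\mathbb E_a\Lambda_j(b_j)=1$ and $\mathbb E_a[b_j\Lambda_j(b_j)]=zu_jh_j$. It also gives

$$Z:=\mathbb E_a\Big[e^{-za^\top\mu}\prod_{j\in L}\Lambda_j(b_j)\Big]=\left(\frac{\prod_{j\in L}(1+s_j)}{\det(I+\alpha V)}\right)^{1/2}\exp\Big(\frac{z^2}2\big(\alpha(Q-T)-\nu\big)\Big).$$

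In particular, $Z$ is real and positive for both values of $z$.

We have $\det(I+\alpha V)=\det\big(I+\alpha(x_j^\top x_k)_{j,k\in L}\big)$. By Hadamard's inequality, the ratio in the display is therefore at least one. Part 1 of the lemma will follow from Markov's inequality once we show, for both values of $z$, that

$$\mathbb EZ\le C\exp\big(C\alpha^2d-z^2\nu/2\big).\tag{12}$$

Let $\zeta_j(b)=\mathbb E_{u_j}\Lambda_j(b)-1$. By Fubini's theorem,

$$\mathbb EZ\le\mathbb E_a\Big[e^{-\operatorname{Re}(z)a^\top\mu}\,\Big|\mathbb E_L\prod_{j\in L}\big(1+\zeta_j(b_j)\big)\Big|\Big].\tag{13}$$

The exchange is valid because the integrand is positive for $z=1$, while $|\Lambda_j|\le\sqrt{1+s_j}\,e^{u_j^2/2}$ for $z=\mathrm i$.

**Step 2: Estimates for one factor.** Drop the index $j$. We have

$$|\Lambda(b)|\le\sqrt{1+s}\,e^{3u^2/2-b^2/4}.$$

The first two derivatives multiply $\Lambda$ by $zu-b$ and $(zu-b)^2-1$. Hence $\zeta$, $\zeta'$ and $\zeta''$ are $O(\sqrt{1+s})$, uniformly in $b$.

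Also $|\Lambda(0)-1|\le s(1+u^2)e^{u^2/2}$ and $\Lambda'(0)=zu\Lambda(0)$. So $\zeta(0)$ and $\zeta'(0)-z\bar u$ are $O(s)$. Use Taylor's formula when $s\le1$ and the uniform bounds when $s>1$. Together with (11), this gives

$$|\zeta|+|\zeta'-z\bar u|\lesssim\sqrt{s+b^2},\qquad|\zeta-z\bar ub|\lesssim s+b^2,\qquad p(|\zeta|+|\zeta'|)\lesssim1.\tag{14}$$

Now let $b\sim N(0,s)$ and $\chi=\zeta-z\bar ub$. Step 1 gives $\mathbb E[b\chi]=z\bar u(h-s)=O(s^2)$, and (14) gives $\mathbb E|\chi|^2=O(s^2)$. For $z=1$, (14) also gives $|\zeta^3-\bar u^3b^3|\lesssim(s+b^2)^2$. Therefore

$$\mathbb E\zeta=0,\qquad\mathbb E|\zeta|^2=\bar u^2s+O(s^2),\qquad\text{and, if }z=1,\quad\mathbb E\zeta^3=O(s^2).\tag{15}$$

**Step 3: Averaging over the labeled set.** Fix $a$. Write $\zeta_j=\zeta_j(b_j)$, $A_j=1+\zeta_j$, $q=1-p$ and $m=p\sum_j\zeta_j$. Extracting a Fourier coefficient gives

$$\binom Mnp^nq^{M-n}\;\mathbb E_L\prod_{j\in L}A_j=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-\mathrm in\omega}\prod_j(q+pe^{\mathrm i\omega}A_j)\,d\omega .$$

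By Stirling's formula, $\binom Mnp^nq^{M-n}\gtrsim n^{-1/2}$. Each factor in the integral satisfies

$$|q+pe^{\mathrm i\omega}A_j|^2=|1+p\zeta_j|^2+2pq\operatorname{Re}\big((e^{\mathrm i\omega}-1)A_j\big).\tag{16}$$

Define $\Phi(a)=p\sum_j\varphi_j(b_j)$, where

$$\varphi_j(b)=\begin{cases}p^{-1}\log(1+p\zeta_j(b))-\bar u_jb,&z=1,\\ \operatorname{Re}\zeta_j(b)+p|\zeta_j(b)|^2/2,&z=\mathrm i.\end{cases}$$

For $z=\mathrm i$, apply $y\le e^{y-1}$ to (16). For $z=1$, we have $A_j>0$ and $1/2\le1+p\zeta_j\le C$. In that case divide (16) by $(1+p\zeta_j)^2$ before applying the same inequality. Both cases give

$$e^{-\operatorname{Re}(z)a^\top\mu}\prod_j|q+pe^{\mathrm i\omega}A_j|\le\exp\Big(\Phi(a)+\operatorname{Re}\big((e^{\mathrm i\omega}-1)w\big)\Big),\qquad w=\gamma(n+m).$$

Here $\gamma=q\in[1/2,1]$ if $z=\mathrm i$, and $\gamma\in(0,1]$ is a universal constant if $z=1$.

A shift of $\omega$ shows that

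$$\sqrt n\int_{-\pi}^\pi e^{\operatorname{Re}((e^{\mathrm i\omega}-1)w)}d\omega=\sqrt n\,e^{|w|-\operatorname{Re}w}\int_{-\pi}^\pi e^{-|w|(1-\cos\omega)}d\omega\lesssim\sqrt{\frac n{1+|w|}}\;e^{|w|-\operatorname{Re}w}.$$

If $|m|\le n/2$, then $|w|\gtrsim n$ and $|w|-\operatorname{Re}w\le|m|^2/n$. If $|m|>n/2$, then $\sqrt n\le e^{|m|}$ and $|w|-\operatorname{Re}w\le2|m|$. In either case the last display is at most $C\exp(C\min\{|m|,|m|^2/n\})$.

Write $m=za^\top\mu+m_0$, where $m_0=p\sum_j(\zeta_j-z\bar u_jb_j)$. Considering which summand has the larger modulus gives

$$\min\{|m|,|m|^2/n\}\le2|m_0|+4(a^\top\mu)^2/n.$$

Substituting in (13), we obtain

$$\mathbb EZ\le C\,\mathbb E_a\exp\big(\Phi(a)+C|m_0|+C(a^\top\mu)^2/n\big).\tag{17}$$

**Step 4: Averaging over the Gaussian vector.** Use (15), together with $\log(1+y)\le y-y^2/2+y^3/3$ when $z=1$. This gives

$$\mathbb E\Phi\le-z^2\nu/2+Cp^2\sum_js_j^2\le-z^2\nu/2+C\alpha^2d.\tag{18}$$

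For $z=1$, we have $\varphi_j'=(\zeta_j'-\bar u_j-p\bar u_j\zeta_j)/(1+p\zeta_j)$. For $z=\mathrm i$, we have $|\varphi_j'|\le|\zeta_j'-\mathrm i\bar u_j|+p|\zeta_j||\zeta_j'|$. By (14), $|\varphi_j'(b)|\lesssim\sqrt{s_j+b^2}$ in both cases.

It follows from (11) and (14) that each of the centered functions

$$\Psi=\Phi-\mathbb E\Phi,\qquad\Psi=\pm\operatorname{Re}m_0\pm\operatorname{Im}m_0$$

satisfies $\|\nabla\Psi\|_2^2\lesssim\alpha d+\|a\|_2^2$. For any fixed $k>0$ and sufficiently small $\alpha$, inequality (4) yields

$$\mathbb Ee^{k\Psi}\le e^{Ck^2\alpha^2d}(1-Ck^2\alpha^2)^{-d/2}\le e^{C'k^2\alpha^2d}.$$

Summing over the four choices of signs bounds $\mathbb Ee^{k|m_0|}$ by four times this quantity.

Finally, (11) gives $\|\mu\|_2^2\le2n$. So $a^\top\mu/\sqrt n$ is centered Gaussian with variance at most $2\alpha$, and $\mathbb Ee^{k(a^\top\mu)^2/n}\le2$ for small $\alpha$.

Apply Hölder's inequality to the three factors in (17), and use (18). Only universal values of $k$ occur. Hence (12) holds for all $\alpha\le\alpha_0$, with $\alpha_0$ universal. This proves part 1.

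**Step 5: Larger $\alpha$.** The form $Q$ is nonincreasing in $\alpha$, so take $\alpha=\alpha_0$. By convexity, $\mathbb Ee^{h_ju_j^2}-1\le h_j$. Then (3) and (11) give $\mathbb Ee^{\alpha_0T}\le e^{2\alpha_0d}$. Thus $T\lesssim d+t$ with probability at least $1-\delta/2$. Part 1, with failure probability $\delta/2$, completes the proof. $\square$

## 6 Finite-Sample Analysis for General Tuning and Unbounded Residuals

Theorem 1 requires $N\ge n$, bounded residuals and $\lambda\in[q/2,q)$. Without these restrictions we prove an upper bound only.

### 6.1 Assumptions

We keep A1 and A2, and assume that the noise has conditional $\psi_2$-norm at most $\sigma_\varepsilon$. No condition is placed on $r$. For a fixed level $R\ge0$, define

$$e_n^2=\frac1n\sum_{i=1}^n(|r(X_i)|-R)_+^2,\qquad e_N^2=\frac1N\sum_{j=1}^N(|r(\tilde X_j)|-R)_+^2.$$

Both quantities vanish under A4.

### 6.2 Main finite-sample bound

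**Theorem 2 (Bound for every interior tuning parameter).** *Under the assumptions of Section 6.1, for all $n,N\ge1$ and $\lambda,\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\sqrt{\hat\kappa}\,\|\Delta\|_2\le\|\Delta\|_{\hat\Sigma}\le\frac{C}{\min\{\lambda,1-\lambda\}}\left(\sigma_\varepsilon\sqrt{\frac{d+t}n}+\lambda R\sqrt{\Big(\frac1n+\frac1N\Big)(d+t)}+\lambda(e_n+e_N)\right),$$

*where $C$ is universal.*

*Proof.* Let $J=\hat\Sigma_n+\hat\Sigma_N\succeq\hat\Sigma$. Taking the inner product of (2) with $\Delta$ gives

$$\min\{\lambda,1-\lambda\}\|\Delta\|_J\le\|X^\top\varepsilon/n\|_{J^{-1}}+\lambda\|\hat\mu_N-\hat\mu_n\|_{J^{-1}}.\tag{19}$$

Let $\Pi$ be the projection onto the column space of $X$. Since $J\succeq\hat\Sigma_n$, every $y\in\mathbb R^n$ satisfies

$$\|X^\top y/n\|_{J^{-1}}\le\|\Pi y\|_2/\sqrt n.\tag{20}$$

The analogous inequality holds for $\tilde X$. Given $X$, a sub-Gaussian tail bound on a $1/2$-net of size at most $5^d$ shows that $\|\Pi\varepsilon\|_2\lesssim\sigma_\varepsilon\sqrt{d+t}$ with probability at least $1-\delta/2$. This controls the noise term.

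Split $r=r_1+r_2$, where $r_1$ is $r$ clipped to $[-R,R]$. By (20), $r_2$ contributes at most $e_n+e_N$ to $\|\hat\mu_N-\hat\mu_n\|_{J^{-1}}$.

For $r_1$, assume $R>0$. Let $L$ now denote the smaller of the two samples, of size $n_0=\min\{n,N\}$. Apply Lemma 1 with $x_j=\hat\Sigma^{-1/2}W_j/\sqrt{n_0}$ and $u_j=r_1(W_j)/(3R)$. The contribution of $r_1$ to $\hat\mu_N-\hat\mu_n$ is

$$\pm\frac{M}{M-n_0}\cdot\frac{3R}{\sqrt{n_0}}\,\hat\Sigma^{1/2}S.$$

Here $M/(M-n_0)\le2$ and $J\succeq\frac12\hat\Sigma^{1/2}(I+V)\hat\Sigma^{1/2}$. Part 2 of the lemma, with $\alpha=1$, bounds the $J^{-1}$-norm of this vector by $CR\sqrt{(d+t)/n_0}$ with probability at least $1-\delta/2$. Substituting in (19) finishes the proof. $\square$

### 6.3 Comparison with the earlier bound and with least squares

**Recovering (1).** Suppose that the covariates are i.i.d. with second-moment matrix $\Sigma\succeq\kappa_0I$, and that $\mathbb E(v^\top X_1)^4\le H(v^\top\Sigma v)^2$ for all $v$. By [7], $\hat\Sigma\succeq\Sigma/2$ with probability at least $1-\delta$ once $n+N\ge CH(d+t)$. On that event, $\hat\kappa\ge\kappa_0/2$.

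Under the assumptions of [1], the last term of (19) can also be bounded by [1, equation (9)]. Since $\sqrt{\kappa_0}\lesssim\sigma_X$, this recovers (1), up to the factor $1/\min\{\lambda,1-\lambda\}$, with a sample-size condition on $n+N$ alone.

Under the assumptions of Theorem 1, (6) improves the rate as well. Its leading term contains $\operatorname{tr}\hat\Sigma^{-1}$ in place of $d\sigma_X^2/\kappa_0^2$.

**A gain over least squares.** The right side of (1) is smallest at $\lambda=0$, so it cannot show a benefit from PPI. Theorem 1 can.

Take Gaussian covariates and independent $N(0,\sigma^2)$ noise, with $d/n\to\gamma\in(0,1)$ and $N/d\to\infty$. The squared prediction error of least squares tends to $\sigma^2\gamma/(1-\gamma)$. By (5), with $B=\hat\Sigma^{1/2}$ and $\alpha=d^{-1/2}$, that of PPI is at most $(\sigma^2+R^2)\gamma+o_P(1)$. This is strictly smaller when $R^2<\sigma^2\gamma/(1-\gamma)$. Gains of this kind were studied in [10].

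### 6.4 Sharpness of the remainder

Let the pool consist of the $d$ standard basis vectors and $M-d$ zero vectors, in random order. Take $\alpha=p\le1/2$. For $j\le d$, let $I_j$ indicate that the $j$th basis vector is labeled, and let $u_j$ refer to that vector. Then (7) becomes

$$D_j=\frac{I_ju_j-\alpha\bar u_j}{\sqrt\alpha\,(1+I_j)}.$$

*The term $\alpha d$ is needed.* Take no noise, $r=-1$ on the basis vectors, and $B=v^\top\hat\Sigma^{1/2}$ with $v=(1,\dots,1)/\sqrt d$. Then $n\mathcal E_B^2\le1/4$. However, $v^\top D$ has mean $-(1-\alpha)\sqrt{\alpha d}/2$. Its variance is at most one, because the $I_j$ are negatively correlated. For large $\alpha d$, the left side of (5) is therefore of order $\sqrt{\alpha d/n}$ with probability close to one.

*The term $t/\alpha$ is needed.* Take $r=0$ and standard Gaussian noise, and let $v$ be the first basis vector. Then $n\mathcal E_B^2=1/4$. With probability $\alpha$, we have $D_1=(1+\alpha)\varepsilon_1/(2\sqrt\alpha)$. For small $\delta\le\alpha^2$, the left side of (5) thus exceeds a constant multiple of $\sqrt{t/(\alpha n)}$ with probability greater than $\delta$.

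*The leverage damping is needed.* In the last model, take $B=\hat\Sigma^{1/2}$, and let $\alpha\to0$ with $\alpha d\to\infty$. Theorem 1 gives $n\|\Delta\|_{\hat\Sigma}^2/d\to1/4$ in probability. The sandwich formula without the factors $(1+\alpha\ell_j)^{-2}$ would predict the limit $1$.
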